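# Margin Maximizing Loss Functions by a Single Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset, Zhu and Hastie gave a condition on a classification loss under which regularized solutions approach a margin maximizing separator as the regularization vanishes. Their proof uses four lemmas, and handles losses that reach zero separately from losses that do not. We prove the whole theorem by comparing the regularized solution with one suitably scaled separator. The argument needs no lemmas, treats both kinds of loss at once, and says how small the regularization must be for a given accuracy. It also proves the multi-class version of the theorem. Separately, we confirm their conjecture that the condition is necessary for convex vanishing losses.

## 1 Introduction

Consider a sample $\{\mathbf{x}_i,y_i\}_{i=1}^n$ with labels $y_i\in\{-1,+1\}$, and linear models $\beta'h(\mathbf{x})$ over a dictionary $\mathcal H$. Fix $1\le p<\infty$ and write $\|\cdot\|$ for the $l_p$ norm. Given a loss $C:\mathbb R\to[0,\infty)$ and $\lambda>0$, let $\hat\beta(\lambda)$ be any minimizer of

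$$J_\lambda(\beta)=\sum_i C\big(y_i\beta'h(\mathbf{x}_i)\big)+\lambda\|\beta\|^p. \tag{1}$$

As in [6], minimizers are assumed to exist. The numbers $y_i\beta'h(\mathbf{x}_i)$ are the *margins* of $\beta$, and we put

$$m(\beta)=\min_i y_i\beta'h(\mathbf{x}_i),\qquad \gamma=\sup_{\|\beta\|=1}m(\beta). \tag{2}$$

The data is *separable* if $\gamma>0$. A unit vector attaining $\gamma$ is a *margin maximizer*. If $\mathcal H$ is infinite we take $h(\mathbf{x}_i)\in l_q$, where $1/p+1/q=1$, so that the margins are defined and continuous on $l_p$.

Rosset, Zhu and Hastie [6, Theorem 2.1] proved that if $C$ falls to zero quickly enough at some point $T\le\infty$, then the limiting directions of $\hat\beta(\lambda)$ as $\lambda\to0$ are margin maximizers. For $T=\infty$ they show that $\|\hat\beta(\lambda)\|$ diverges, and then compare models of equal norm. For $T<\infty$ they show that $m(\hat\beta(\lambda))\to T$, and then compare with a model of zero loss. Each case ends with its own argument by contradiction.

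The later proofs we know cover narrower classes of losses. Wei et al. [7, Theorem 4.1] treat the logistic loss, for general homogeneous models. Ji et al. [3, Proposition 10] treat exponentially tailed losses under a Euclidean norm constraint. The shortest argument is that of Nacson et al. [4, Lemma 3], an equal-norm comparison of a few lines. It concerns only the exponential loss, and it uses a constraint in place of the penalty, so divergence of the norm is given. For losses that attain their minimum there is the classical convergence argument for Tikhonov regularization; see [1].

Our proof takes two ingredients from [6]. One is that the total loss lies between $C(m(\beta))$ and $nC(m(\beta))$, as in their Lemma 2.3. The other is that a fixed competitor rules out small margins once $\lambda$ is small, as in their Lemma 2.5. The new step is to *scale the competitor by the margin of the solution rather than by its norm*, subject to a fixed floor. One inequality then does all the work, and we never need the limit of either the norm or the unnormalized margin.

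Section 2 contains the proof, followed by remarks on the scope of the theorem and its converse. Section 3 computes the resulting bounds for the standard losses, and section 4 treats several classes.

## 2 The sufficient condition and its proof

**Theorem 2.1** *Let the data be separable and let $C$ be non-increasing. Suppose that for some $T\in(0,\infty]$,*

$$\lim_{t\nearrow T}\frac{C(t[1-\epsilon])}{C(t)}=\infty\qquad\text{for all }\epsilon>0. \tag{3}$$

*Then $\hat\beta(\lambda)\ne0$ for small $\lambda$, and $m(\hat\beta(\lambda))/\|\hat\beta(\lambda)\|\to\gamma$ as $\lambda\to0$. In particular, every convergence point of $\hat\beta(\lambda)/\|\hat\beta(\lambda)\|$ is a margin maximizer. If the maximizer is unique, and $\mathcal H$ is finite or $p>1$, then the normalized solutions converge to it.*

The proof in [6] tacitly uses a finite dictionary for the last claim. We show below that this claim is false in the one case we have excluded.

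**Proof** Fix $\theta\in(0,1)$ and a unit vector $u$ with $g:=m(u)>0$. By (3) there is $s\in(0,T)$ such that $C(s)>0$ and

$$C(\theta t)\ge(n+1)\,C(t)\qquad\text{for all }t\ge s. \tag{4}$$

This includes any $t\ge T$, because $C$ vanishes there: the numerator in (3) is bounded, so the denominator tends to $0$.

Let $\lambda<C(s)(g/s)^p$, write $\hat\beta=\hat\beta(\lambda)$, and set

$$t=\max\{s,\ m(\hat\beta)/\theta\}.$$

Some margin of $\hat\beta$ is at most $\theta t$, and every margin of $tu/g$ is at least $t$. Hence

$$C(\theta t)+\lambda\|\hat\beta\|^p\ \le\ J_\lambda(\hat\beta)\ \le\ J_\lambda(tu/g)\ \le\ nC(t)+\lambda(t/g)^p,$$

and so, by (4),

$$C(t)+\lambda\|\hat\beta\|^p\ \le\ \lambda(t/g)^p. \tag{5}$$

Each term on the left is at most the right side. For the first term, our choice of $\lambda$ then excludes $t=s$, so $m(\hat\beta)=\theta t>0$. For the second, we get $\|\hat\beta\|\le t/g$. Thus

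$$\theta g\ \le\ m(\hat\beta)/\|\hat\beta\|\ \le\ \gamma .$$

Since $\theta g$ can be taken arbitrarily close to $\gamma$, the normalized margin tends to $\gamma$.

By continuity of $m$, every convergence point is a maximizer. Convergence to a unique maximizer follows from compactness of the unit sphere if $\mathcal H$ is finite, and from the next paragraph if $p>1$. ∎

**Infinite dictionaries**

Let $p>1$, let $\beta^*$ be the maximizer, and let $b=\hat\beta(\lambda)/\|\hat\beta(\lambda)\|$. Then

$$2\gamma\ \ge\ \gamma\|b+\beta^*\|\ \ge\ m(b+\beta^*)\ \ge\ m(b)+\gamma\ \longrightarrow\ 2\gamma .$$

For $1<p<\infty$ the space $l_p$ is uniformly convex [2]: unit vectors with $\|a_k+b_k\|\to2$ satisfy $\|a_k-b_k\|\to0$. Hence $b\to\beta^*$.

For $p=1$ convergence can fail. Take $n=2$, the loss $e^{-t}$, and dictionary functions $h_0,h_1,\dots$ with

$$z_j:=\big(y_1h_j(\mathbf{x}_1),\,y_2h_j(\mathbf{x}_2)\big)=(1-\delta_j^2,\ 1+\delta_j),\qquad \delta_0=0,\quad \delta_j=1/j\ \ (j\ge1).$$

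The coordinate vector $e_0$ has both margins equal to $1$. Every other unit vector has first margin below $1$, so $e_0$ is the unique maximizer. Minimizers of (1) exist, because the margin vectors of the unit ball form the convex hull of the compact set $\{\pm z_j\}\subset\mathbb R^2$, and this hull is compact.

Let $w_1,w_2>0$ be the two losses at a minimizer $\hat\beta$. Optimality in coordinate $j$ gives $w'z_j\le\lambda$, with equality if $\hat\beta_j>0$. But $w'z_j-w'z_0=\delta_j(w_2-\delta_jw_1)>0$ for large $j$. Hence $\hat\beta_0\le0$ for every $\lambda$, and the normalized solutions stay at distance at least $1$ from $e_0$.

**The sign of the loss**

The convention $C\ge0$ is used without comment in [6], and the theorem needs it. The function $C(t)=1-t$ satisfies (3) with $T=1$. Yet for $p=2$ its solutions all point along $\sum_i y_ih(\mathbf{x}_i)$, which in general does not maximize the margin.

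**Necessity**

The following converse was conjectured in [6]. Failure of margin maximization for polynomial tails was already known [3, 5, 6]. We assume $C(0)>0$, since otherwise $\hat\beta(\lambda)=0$ cannot be normalized.

**Proposition 2.2** *Fix $p$, and let $C$ be convex and non-increasing, with $C(0)>0$ and $\lim_{t\to\infty}C(t)=0$. Suppose that for every separable sample and every choice of minimizers, all convergence points of the normalized solutions are margin maximizers. Then (3) holds for some $T$.*

**Proof** If $C$ has a zero, then (3) holds at its least zero by continuity. Otherwise let $D$ be minus the right derivative of $C$. It is positive, non-increasing and tends to $0$, and $C(t)=\int_t^\infty D$.

Take a sample in which $y_ih(\mathbf{x}_i)$ equals $(1,0)$ once and $(0,1)$ exactly $N$ times. The unique maximizer is proportional to $(1,1)$, and

$$J_\lambda(\beta)=\big[C(\beta_1)+\lambda|\beta_1|^p\big]+\big[NC(\beta_2)+\lambda|\beta_2|^p\big].$$

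For $t>0$ put $\lambda_t=ND(t)/(pt^{p-1})$. At $\lambda=\lambda_t$ the second bracket is minimized by $\beta_2=t$. Let $a_t$ minimize the first. As $t\to\infty$ we have $\lambda_t\to0$, so the hypothesis and compactness give $a_t/t\to1$.

Fix $\theta\in(0,1)$. For large $t$ we have $\theta t<a_t$, and convexity together with optimality of $a_t$ gives

$$D(\theta t)\ \ge\ \lambda_t\,p\,a_t^{p-1}\ \ge\ N\theta^{p-1}D(t).$$

Integrating to infinity yields $C(\theta t)\ge N\theta^pC(t)$ for large $t$. Since $N$ is arbitrary, (3) holds with $T=\infty$. ∎

## 3 Examples

Take $\theta=1-\epsilon$ with $0<\epsilon<1$, and let $g$ approach $\gamma$ in the proof of Theorem 2.1. For any $s>0$ satisfying (4) with $C(s)>0$, we obtain

$$\lambda<C(s)\,(\gamma/s)^p\quad\Longrightarrow\quad \frac{m(\hat\beta(\lambda))}{\|\hat\beta(\lambda)\|}\ge(1-\epsilon)\gamma. \tag{6}$$

**Support vector machines**

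For the hinge loss $C(t)=[1-t]_+$, inequality (4) holds with $s=n/(n+\epsilon)$, and $C(s)=\epsilon/(n+\epsilon)$. The conclusion of (6) therefore holds whenever $\lambda\le\epsilon\gamma^p/(n+1)$.

**Boosting and logistic regression**

For $C(t)=e^{-t}$ take $s=\log(n+1)/\epsilon$. The requirement in (6) becomes

$$\lambda<(n+1)^{-1/\epsilon}\left(\frac{\epsilon\gamma}{\log(n+1)}\right)^p .$$

The loss $\log(1+e^{-t})$ lies between $e^{-t}/2$ and $e^{-t}$ for $t\ge0$, so for it we may take $s=\log(2n+2)/\epsilon$. On a fixed sample, the margin deficit is thus $O(1/\log(1/\lambda))$ for both of these losses, and $O(\lambda)$ for the hinge loss.

## 4 The multi-class theorem

With $K$ classes, a model is $\beta=(\beta^{(1)},\dots,\beta^{(K)})$, and $\|\beta\|^p=\sum_k\|\beta^{(k)}\|^p$. Observation $i$ has the $K-1$ margins $h(\mathbf{x}_i)'(\beta^{(y_i)}-\beta^{(k)})$, $k\ne y_i$. Its loss is a function $C:\mathbb R^{K-1}\to[0,\infty)$ of these margins. Let $m(\beta)$ be the least of all $n(K-1)$ margins, and define $J_\lambda$, $\hat\beta(\lambda)$ and $\gamma$ as before.

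The next result is Theorem 4.1 of [6], where the proof is only outlined.

**Theorem 4.1** *Let $\gamma>0$, and let $C$ be symmetric and non-increasing in each coordinate. Suppose that for some $T\in(0,\infty]$,*

$$\lim_{t\nearrow T}\frac{C(t[1-\epsilon],tu_1,\dots,tu_{K-2})}{C(t,tv_1,\dots,tv_{K-2})}=\infty\qquad\text{for all }\epsilon>0,\ u_j\ge1,\ v_j\ge1. \tag{7}$$

*Then the conclusions of Theorem 2.1 hold.*

**Proof** Fix $\theta$, $u$ and $g$ as before. Choose $B$ so that every margin of every $\beta$ is at most $B\|\beta\|$. Put $U=2B/g\ge2$ and $c(t)=C(t,\dots,t)$. Just as (3) gave (4), condition (7) gives $s>0$ with $c(s)>0$ and

$$C(\theta t,Ut,\dots,Ut)\ge(n+1)\,c(t)\qquad\text{for all }t\ge s.$$

Let $\lambda<c(s)(g/s)^p$ and set

$$t=\max\{s,\ m(\hat\beta)/\theta,\ g\|\hat\beta\|/2\}.$$

All margins of $\hat\beta$ are at most $Ut$, and one is at most $\theta t$. Some observation therefore has loss at least $(n+1)c(t)$, whereas the total loss of $tu/g$ is at most $nc(t)$. Optimality gives

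$$c(t)+\lambda\|\hat\beta\|^p\le\lambda(t/g)^p .$$

As before, $t\ne s$ and $\|\hat\beta\|\le t/g$. The latter also excludes $t=g\|\hat\beta\|/2$. So $m(\hat\beta)=\theta t>0$ and $m(\hat\beta)/\|\hat\beta\|\ge\theta g$. The remaining claims follow as in section 2. ∎

## 5 Discussion

Condition (3) enters the proof only through (4). That inequality says that, past a certain point, enlarging a margin by a small fixed factor divides its loss by more than the sample size. This is equally true of the hinge and exponential losses, so the value of $T$ plays no further part. A solution whose normalized margin fell short of $\gamma$ by more than that factor could be replaced by one with both no larger loss and smaller penalty.

The scale of the competitor is what unifies the two cases. At equal norms the penalties cancel, leaving $C(m(\hat\beta))\le nC(\gamma\|\hat\beta\|)$. For the hinge loss this can read $0\le0$, and for the exponential loss it helps only after the norm is shown to diverge. Inequality (5) keeps both a loss term and a penalty term. The first lifts the margin above the floor, and the second bounds the norm in terms of the margin.

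Finally, the derivation of (6) uses no convexity or continuity of the loss, and no compactness. Of the margins and the norm it uses only positive homogeneity.
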